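# Minimum Separation Reduces the Variance of Federated Learning under Arbitrary Client Availability

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-device federated learning (FL) systems often require a client to sit out $R$ rounds after each participation. Sun et al. (2024) modeled this rule, with unequal and unknown client availabilities, as a Markov chain. They bounded the error of FedAvg through the mixing time of the chain, observed that a larger $R$ trains faster, and left the explanation open. We show that the mixing time can be arbitrarily large and that the gain comes from variance reduction. For every availability vector and every $R$, the asymptotic variance of the participation noise is at most that of independent sampling with the same participation frequencies. We give an explicit formula for this variance whose error is $\mathcal O(R^{-1/2})$ uniformly over all availabilities and population sizes. If $R+1$ consecutive rounds use a fraction $\theta$ of the clients, the worst-case variance is multiplied, up to this error, by $(1-\theta)^2$ for $\theta\le 1/2$ and by $(1-\theta)/(4\theta)$ for $\theta\ge 1/2$. These results yield convergence rates for vanilla and debiased FedAvg whose leading terms contain no mixing time and decrease with $R$.

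## 1 Introduction

In cross-device FL, a server trains a model on data held by a large population of devices. The standard algorithm is FedAvg [2], which in each round averages the local updates of a small batch of clients. Because clients hold different data, the choice of the batch injects noise into every round. The server has limited control over this choice. Some devices are available far more often than others, and differentially private systems impose a *minimum separation*: a client that has just participated is excluded from the next $R$ rounds [3].

Sun et al. [1] introduced a model with both features. They proved that FedAvg converges at the rate $\tilde{\mathcal O}(\tau_{mix}/\sqrt T)$ up to a bias, where $\tau_{mix}$ is the mixing time of the participation chain, and they removed the bias by reweighting. In their experiments both algorithms become faster as $R$ grows. They conjectured that separation shortens the mixing time, and they asked for results that make the relation between the rate and $R$ explicit.

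The two extremes are understood. For $R=0$ the rounds are independent, and the largest $R$ forces cyclic participation [4]. In between, Dong and Ganesh [5] computed the participation variance in a different model, where identical clients join independently of one another and the batch size is random. With a fixed batch size and unequal availabilities, clients compete for places. The resulting chain is in general non-reversible and can remember the order of the clients for an arbitrarily long time. It is therefore not clear in advance that separation helps at all. Appendix A discusses earlier work further.

This paper makes the following contributions.

1. We prove that minimum separation never has a larger asymptotic variance than independent sampling with the same participation frequencies, whatever the availabilities (Theorem 1). The proof also gives a finite-time bound and a lower bound.
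2. We give an explicit formula for the variance that is accurate uniformly in the availabilities (Theorem 2). From it we determine the worst-case variance as a function of $R$ (Theorem 3).
3. We replace the mixing time in the leading term of the non-convex rates of [1] by a factor that decreases with $R$ (Theorem 4). For strongly convex objectives we obtain a finite-time bound in which no term depends on the mixing time or on the availabilities (Theorem 5).

**Notations:** We write $[N]=\{1,\dots,N\}$ and use $\|\cdot\|$ for the Euclidean norm. For a random vector, $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. For $g=(g_1,\dots,g_N)$ with $g_i\in\mathbb R^d$ and $S\subseteq[N]$, we put $g(S)=\sum_{i\in S}g_i$. The elementary symmetric polynomial of degree $j$ is $e_j$, and $p_{-i}$ is the vector $p$ without its $i$-th entry.

## 2 Problem formulation

There are $N=MB$ clients, and the goal is to minimize $F(x)=\frac1N\sum_{i=1}^Nf_i(x)$. Client $i$ has an unknown availability $p_i>0$, with $\sum_ip_i=1$.

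**Participation with minimum separation.** Fix $0\le R\le M-2$. In round $t$ a batch $S_t$ of $B$ clients is drawn according to

$$\mathbb P(S_t=S\mid\text{past})\ \propto\ \mathbf 1\{S\cap(S_{t-1}\cup\dots\cup S_{t-R})=\emptyset\}\prod_{i\in S}p_i.\tag{1}$$

The initial history $S_{-R},\dots,S_0$ consists of disjoint batches. For $B=1$ this is exactly the model of [1]. It also covers the protocol of their experiments, in which one fixed group of clients is drawn per round, by treating each group as a client.

For $B>1$, rule (1) describes eligible clients that check in independently with odds proportional to $p_i$, conditioned on exactly $B$ of them doing so. Sun et al. instead weight a batch by $\sum_{i\in S}p_i$. We find the stationary law for that rule in Appendix B, but our variance and convergence theorems concern (1).

Throughout, we use

$$r=R+1,\qquad n=rB,\qquad \theta=n/N .$$

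The *window* $W_t=S_t\cup\dots\cup S_{t-R}$ contains $n$ distinct clients, which is a fraction $\theta$ of the population.

**Asymptotic variance.** Let $\pi_i=\mathbb P(i\in S_t)/B$ in the stationary regime. Think of $g_i$ as the gradient of client $i$ at a fixed model, and define

$$Z_T(g)=\sum_{t=1}^T\Big(\frac{g(S_t)}B-\sum_i\pi_ig_i\Big),\qquad \sigma_R^2(g)=\lim_{T\to\infty}\frac1T\,\mathbb E\|Z_T(g)\|^2 .$$

The underlying chain is finite and irreducible (Proposition 1), so the limit exists and does not depend on the initial history. It is unchanged when the same vector is added to every $g_i$.

This quantity governs the speed of training. For $f_i(x)=\frac12\|x-g_i\|^2$, FedAvg with one local step of size $1/t$ differs from its limit by exactly $Z_T(g)/T$. Its mean squared error is therefore $(\sigma_R^2(g)+o(1))/T$. For general objectives, ordering these variances orders the limiting covariances of SGD [6].

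## 3 Gibbs sampler model and its properties

We describe the participation process as a Gibbs sampler. Let $\Omega$ be the set of $n$-tuples $\omega=(\omega_1,\dots,\omega_n)$ of distinct clients, let $W=\{\omega_1,\dots,\omega_n\}$, and let

$$\mu(\omega)\propto p_{\omega_1}\cdots p_{\omega_n}.$$

Split the $n$ slots into $r$ blocks $\mathcal B_0,\dots,\mathcal B_R$ of size $B$, with indices read modulo $r$. In round $t$, write $S_t$ in a uniformly random order into the slots of $\mathcal B_t$, overwriting $S_{t-r}$. Call the resulting tuple $\omega^t$.

**Proposition 1.** *The following hold for every $p$.*

1. *The tuple $\omega^t$ is obtained from $\omega^{t-1}$ by redrawing the slots of $\mathcal B_t$ from their conditional law under $\mu$.*
2. *The Markov chain $Y_t=(S_t,\dots,S_{t-R})$ is irreducible, and it is stationary when $\omega^0\sim\mu$. In particular,*
$$\pi_i=\frac{p_i\,e_{n-1}(p_{-i})}{n\,e_n(p)}.\tag{2}$$
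3. *The distance $\|\pi-\frac1N\mathbf 1\|_1$ is non-increasing in $R$ and is at most $2(1-\theta)$.*

The stationary window is thus a conditional Poisson sample [8]. For $B=1$ the process is the sequence of misses of a FIFO cache, whose product-form law is classical [7]. Once (2) is known, the monotonicity in part 3 follows from a theorem of Yu [9]. It shows that separation reduces the bias for all availabilities, whereas Theorem 2 of [1] needs most of them to be nearly equal.

The mixing time does not improve in the same way.

**Proposition 2.** *Let $B=1$. For $R=0$ the rounds are independent. For each $1\le R\le N-2$, we have $\sup_p\tau_{mix}=\infty$.*

Both propositions are proved in Appendix B.

## 4 Asymptotic variance under non-uniform correlated participation

We compare $\sigma_R^2$ with two quantities that depend only on the stationary law of one window:

$$s_R^2(g)=\operatorname{Var}\frac{g(S_t)}B,\qquad v_R(g)=r\operatorname{Var}\frac{g(W_t)}n .$$

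The first is the asymptotic variance obtained when batches with the same law are drawn independently. The second is the asymptotic variance obtained when an independent window is drawn every $r$ rounds. Let $\operatorname{Var}_\pi g$ be the variance of $g_i$ for $i\sim\pi$.

**Theorem 1.** *For every $p$, $B$, $R$ and $g$,*

$$\frac{v_R(g)^2}{s_R^2(g)}\ \le\ \sigma_R^2(g)\ \le\ v_R(g)\ \le\ s_R^2(g)\ \le\ \frac{\operatorname{Var}_\pi g}{B},\tag{3}$$

*where $0/0=0$. Moreover, for the stationary process, every $T\ge1$ and every function $H$ of the window,*

$$\operatorname{Var}\sum_{t=1}^TH(W_t)\le r\Big(T+\frac r3\Big)\operatorname{Var}H(W_0),\tag{4}$$

$$\big(\mathbb E\|Z_T(g)\|^2\big)^{1/2}\le\sqrt{T\,v_R(g)}+\sqrt{3r}\,s_R(g).\tag{5}$$

The last two inequalities in (3) are the known advantage of one conditional Poisson sample over sampling with replacement [10]. The main new statement is $\sigma_R^2\le v_R$. It says that the correlations between different windows, however long they last, never cancel this advantage.

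The proof is in Appendix C. It writes the sum in (4) as the average of a forward and a backward martingale. The cyclic order of the updates adds a term to their variance, and the cross terms between slots subtract one. An inequality involving only two slots shows that the second term is at least as large as the first.

**Corollary 1.** *For every $p$, if $\|g_i\|\le G$ for all $i$, then*

$$\sigma_R^2(g)\le v_R(g)\le\frac{G^2}B\min\{1,\,2(1-\theta)\}.\tag{6}$$

*For debiased vectors $g_i=a_i/(N\pi_i)$,*

$$\sigma_R^2(g)\le2\,\frac{N-n}{N-1}\cdot\frac1B\sum_i\frac{\|a_i\|^2}{N^2p_i}.\tag{7}$$

*The constant $2$ in (7) cannot be replaced by a number below $1$.*

When $B=1$ and $\sum_ia_i=0$, the sum in (7) is the debiased variance without separation. Separation therefore multiplies that variance by at most $2\big(1-\frac R{N-1}\big)$, on every instance.

We next compute the variance itself. Let $\rho>0$ be the unique number such that the quantities $q_i=\rho p_i/(1+\rho p_i)$ sum to $n$. Put

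$$c=\frac{\sum_iq_i(1-q_i)g_i}{\sum_iq_i(1-q_i)},\qquad V_R(g)=\frac1n\sum_iq_i(1-q_i)^2\|g_i-c\|^2 .$$

**Theorem 2.** *There is an absolute constant $C$ such that, for all $N$, $B$, $R$, $p$ and all $g$ with $\max_i\|g_i\|\le G$,*

$$\big|B\sigma_R^2(g)-V_R(g)\big|\le\frac{CG^2}{\sqrt r}.$$

*With $\kappa=\max_ip_i/\min_ip_i$, we also have $\big|\sqrt B\,\sigma_R(g)-\sqrt{V_R(g)}\big|\le CG\sqrt{\kappa/r}$.*

The formula has a simple reading. Client $i$ behaves like a renewal process that spends a fraction $q_i$ of the time in the window, and the competition between clients enters only through $\rho$ and $c$. Since the first error bound is uniform in $p$, we may maximize the formula over all instances.

**Theorem 3.** *Let*

$$\Gamma(\theta)=\begin{cases}(1-\theta)^2,&\theta\le1/2,\\[2pt] \dfrac{1-\theta}{4\theta},&\theta\ge1/2.\end{cases}$$

*For all $N$, $B$ and $R$,*

$$\Big|\sup_{p,\,g}\frac{B\sigma_R^2(g)}{G^2}-\Gamma(\theta)\Big|\le\frac C{\sqrt r},$$

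*where the supremum is over all availabilities and all $g$, in any dimension, with $\max_i\|g_i\|\le G$.*

Theorems 2 and 3 are proved in Appendix D. For sampling with replacement the corresponding supremum is $1$. For large $R$, separation therefore divides the worst-case variance by $4$ at $\theta=1/2$ and by $12$ at $\theta=3/4$.

The worst instance changes at $\theta=1/2$. Below this value it has equal availabilities. Above it, some clients return as soon as they are allowed to, and each of the others spends half of the time in the window.

The function $\Gamma$ is strictly decreasing, but monotonicity in $R$ can fail on a single instance.

**Proposition 3.** *For $N=4$ and $B=1$, there are $p$ and $a$ with $\sum_ia_i=0$ for which the asymptotic variance of the debiased vectors $a_i/(N\pi_i)$ is larger at $R=2$ than at $R=1$.*

## 5 FedAvg and its convergence

We use the assumptions of [1].

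**Assumption 1.** $\|\nabla f_i(x)-\nabla F(x)\|\le G$ for all $x$ and $i$.

**Assumption 2.** Each $\nabla f_i$ is $L$-Lipschitz.

In round $t\ge1$, each client $i\in S_t$ starts from $y_0^i=x_t$ and takes $K$ local steps, and the server averages the results:

$$y^i_{k+1}=y^i_k-\frac{\eta_t}K\,\nu_t^i\,\nabla f_i(y_k^i),\qquad x_{t+1}=\frac1B\sum_{i\in S_t}y_K^i .$$

*Vanilla FedAvg* has $\nu_t^i=1$ and targets $F_\pi=\sum_i\pi_if_i$. *Debiased FedAvg* has $\nu_t^i=\min\{tB/(Nt_i),\log T\}$ and targets $F$, where $t_i$ counts the participations of client $i$ in rounds $1,\dots,t$. This is Algorithm 1 of [1] with a cap on the weights. Neither update rule uses $p$.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold. Let $\Phi$ be the target of the algorithm, and let $\Delta>0$ satisfy $\Delta\ge\Phi(x_1)-\inf\Phi$. Set*

$$\bar\sigma^2=\frac{G^2}B\min\Big\{1,\ 2(1-\theta),\ \Gamma(\theta)+\frac C{\sqrt r}\Big\}\quad\text{for vanilla FedAvg},$$

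$$\bar\sigma^2=\frac{2G^2}B\,\frac{N-n}{N-1}\sum_i\frac1{N^2p_i}\quad\text{for debiased FedAvg}.$$

*Take $\eta_t=\sqrt{2\Delta/(L\bar\sigma^2T)}$, and let $\tilde x_T$ be uniform on $x_1,\dots,x_T$. Then, from any initial history, as $T\to\infty$,*

$$\mathbb E\|\nabla\Phi(\tilde x_T)\|^2\le2\bar\sigma\sqrt{\frac{L\Delta}T}+\mathcal O\Big(\frac{\log^4T}T\Big).$$

The leading term improves with $R$ for both algorithms, which answers the question of [1]. The constant in the remainder still depends on the chain. For strongly convex objectives, (5) removes the dependence on $p$ from every term.

**Theorem 5.** *Suppose Assumptions 1 and 2 hold, each $f_i$ is $\lambda$-strongly convex, and participation is stationary. Let $x_\pi$ minimize $F_\pi$. Vanilla FedAvg with $\eta_t=2/(\lambda t+2L)$ satisfies, for all $p$, $K$ and $T\ge1$,*

$$\big(\mathbb E\|x_{T+1}-x_\pi\|^2\big)^{1/2}\le\frac{17LG}{\lambda^2}\bigg(\sqrt{\frac{2(1-\theta)}{BT}}+\frac{1+\sqrt{3r/B}}T\bigg)+\frac{9L^2\|x_1-x_\pi\|}{\lambda^2T^2}.$$

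*The minimizer $x^*$ of $F$ satisfies $\|x_\pi-x^*\|\le2(1-\theta)G/\lambda$.*

Both theorems are proved in Appendix E.

## 6 Conclusion

Minimum separation reduces both the bias and the asymptotic variance of client participation, for arbitrary availabilities and even when the chain mixes arbitrarily slowly. For large $R$ the variance has an explicit formula, and its worst case is given by $\Gamma$. Three questions remain open: the variance under other batch rules when $B>1$, a version of Theorem 5 for an arbitrary initial history, and the exact order of the variance close to cyclic participation, where the additive error of Theorem 2 can exceed $V_R$.

## A Related work

**Correlated participation.** General analyses of FL and of Markovian SGD describe correlation through a mixing time or a participation error [1, 20, 22]. Xiang et al. [21] change the algorithm and weight each update by the time since the client's last participation. Our subject is the effect of separation on the two algorithms studied in [1]. Hu et al. [6] showed that asymptotic variance can order sampling schemes for SGD when mixing time does not. The closest variance computation is in [5], where each example follows its own renewal process. The factor $q(1-q)^2$ in Theorem 2 agrees with that computation for large $R$. The equation defining $\rho$ is familiar from rejective sampling [8] and from approximations of FIFO hit rates [19].

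**Systematic scan Gibbs samplers.** Asymptotic variances of systematic scans are studied in [15], and in detail for two components in [16, 17]. The variance contraction bound of [18] depends on the degree of the interaction graph, and here all slots interact.

**Borrowed techniques.** Forward–backward martingale decompositions go back to Lyons and Zheng [11]. Lemma 2 is a special case of the spectral gap of the down-up walk [12], and we prove it by a Bochner-type argument in the style of [13]. Lemma 4 is in the spirit of the information bounds of [15]. Identity (13) is related to the one behind Sampford's sampling design [14]. The Poisson equation method of Appendix E is standard [23].

## B Proofs of Propositions 1 and 2

**Proof of Proposition 1.** The slots outside $\mathcal B_t$ hold $S_{t-1},\dots,S_{t-R}$. Given these slots, $\mu$ fills $\mathcal B_t$ with a uniformly ordered batch drawn from (1). This proves part 1.

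Each update preserves $\mu$, and $\mu$ is invariant under permutations of the slots. Hence $\omega^0\sim\mu$ makes $Y_t$ stationary, and $n\pi_i=\mu(i\in W)$ gives (2). With positive probability an update changes nothing, and with positive probability it replaces one prescribed slot of its block by a prescribed client outside the window. Since $n<N$, such replacements connect $\Omega$. Any tuple can therefore be reached from any other in a multiple of $r$ rounds, which proves irreducibility.

By [9, Theorem 1], the vector (2) for sample size $n+1$ is majorized by the one for sample size $n$. The $\ell_1$ distance to the uniform vector is convex and symmetric, so it is non-increasing in $n$. Finally, $\pi_i\le1/n$ gives $1/N\ge\theta\pi_i$, and thus $\|\pi-\frac1N\mathbf 1\|_1=2\sum_i(\pi_i-\frac1N)_+\le2(1-\theta)$. ∎

**The batch rule of [1].** With batch weights $\sum_{i\in S}p_i$, the same argument shows that the stationary law of $r$ disjoint batches is proportional to the product of their weights. Expanding the product marks one client in each batch. The marked clients form a conditional Poisson sample of size $r$, and the other $n-r$ are uniform among the rest. If $\pi'$ denotes (2) with $n$ replaced by $r$, then $n\pi_i=r\pi_i'+(1-r\pi'_i)\frac{n-r}{N-r}$. Equivalently,

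$$\pi-\tfrac1N\mathbf 1=\frac{M-r}{N-r}\big(\pi'-\tfrac1N\mathbf 1\big).$$

The distance to uniform is therefore non-increasing in $R$ under that rule as well.

**Proof of Proposition 2.** Give $r$ clients equal availabilities and let the other availabilities tend to zero. Start from a history consisting of these $r$ clients. Over any fixed number of rounds, they repeat in the same cyclic order with probability tending to one. Two histories that differ by a cyclic shift then select different clients in every round. At any fixed time, the total variation distance between the two laws tends to one, so at least one of them is eventually farther than $1/4$ from stationarity. ∎

## C Proofs of Theorem 1, Corollary 1 and Proposition 3

### C.1 Intermediate lemmas

In Appendices C and D the process is stationary. Functions on $\Omega$ take values in $\mathbb R^d$, and $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$ refer to $L^2(\mu)$. A *window function* is one that depends only on $W$.

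Let $P_l$ be conditional expectation given all slots except $l$. Let $\mathbf P_t$ be conditional expectation given all slots outside $\mathcal B_t$. Put $Q_l=I-P_l$ and $\mathbf Q_t=I-\mathbf P_t$. All four are orthogonal projections. By Proposition 1, for $t'<t$,

$$\mathbb E\langle\phi(\omega^{t'}),\phi'(\omega^t)\rangle=\langle\phi,\mathbf P_{t'+1}\cdots\mathbf P_t\phi'\rangle_\mu .\tag{8}$$

This vanishes if $\mathbf P_t\phi'=0$ or if $\mathbf P_{t'+1}\phi=0$. For a window function $H$, let

$$\varsigma(H)^2=\lim_{T\to\infty}\frac1T\operatorname{Var}\sum_{t=1}^TH(\omega^t).$$

Then $\varsigma$ is a seminorm that vanishes on constants. Terms involving slot 2 are absent when $n=1$.

**Lemma 1.** *If $h$ is symmetric in slots 1 and 2, then $\|Q_2Q_1h\|_\mu^2\le\langle Q_1h,Q_2h\rangle_\mu$.*

*Proof.* It suffices to treat scalar $h$, conditionally on the other slots. All norms and expectations in this proof are conditional. The pair $(i,j)=(\omega_1,\omega_2)$ has law $p_ip_j\mathbf 1\{i\ne j\}/\mathcal Z$ on the remaining clients.

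Subtract a constant so that $\mathbb Eh=0$. By symmetry, $P_2h=\phi(i)$ and $P_1h=\phi(j)$ for a single function $\phi$ with mean zero. Choose the constant $m$ so that $\sum_ip_i(\phi(i)-m)=0$, with the sum over the remaining clients. Then

$$\mathbb E\phi(i)\phi(j)+m^2=\mathbb E(\phi(i)-m)(\phi(j)-m)=-\frac1{\mathcal Z}\sum_ip_i^2(\phi(i)-m)^2 .$$

Hence $\chi:=\mathbb E\phi(i)\phi(j)\le0$.

Put $\tilde\phi(i)=\mathbb E[\phi(j)\mid i]$, so that $P_2Q_1h=\phi(i)-\tilde\phi(i)$. We have

$$\langle Q_1h,Q_2h\rangle=\|h\|^2-2\|\phi\|^2+\chi,$$

$$\|Q_2Q_1h\|^2=\|Q_1h\|^2-\|\phi-\tilde\phi\|^2=\|h\|^2-2\|\phi\|^2+2\chi-\|\tilde\phi\|^2 .$$

The first expression exceeds the second by $\|\tilde\phi\|^2-\chi\ge0$. ∎

**Lemma 2.** *If $h$ is symmetric in a set $J$ of slots, then $\|h-\mathbb E[h\mid\omega_{J^c}]\|_\mu^2\le\sum_{l\in J}\|Q_lh\|_\mu^2$. Every window function $H$ with mean zero equals $\sum_{l=1}^nQ_lh$ for some window function $h$.*

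*Proof.* The operator $\mathcal L=\sum_{l\in J}Q_l$ is positive semidefinite and preserves the space of functions symmetric in $J$. On this space, Lemma 1 shows that all cross terms $\langle Q_lh,Q_{l'}h\rangle_\mu$ are nonnegative. Hence

$$\|\mathcal Lh\|_\mu^2\ge\sum_{l\in J}\|Q_lh\|_\mu^2=\langle h,\mathcal Lh\rangle_\mu,$$

so every nonzero eigenvalue is at least $1$. A function in the kernel is unchanged when a client in a slot of $J$ is exchanged for one outside the window. The kernel therefore consists of the functions of $\omega_{J^c}$. This proves the first claim. For $J=[n]$ the kernel consists of the constants, which proves the second. ∎

A *splitting* of a window function $H$ is a decomposition $H=\sum_{l=1}^n\psi_l$ in which $\psi_l=\psi(\omega_l,W)$ for a single function $\psi$, and $P_l\psi_l=0$.

**Lemma 3.** *Let $(\psi_l)$ be a splitting of $H$, and put $b=\langle\psi_1,\psi_2\rangle_\mu$. Then*

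$$\mathbb E\Big\|\sum_{t=1}^TH(\omega^t)\Big\|^2\le Trn\Big(\|\psi_1\|_\mu^2+(B-1)b+(n-B)\|Q_2\psi_1\|_\mu^2\Big)+\frac{r^2n}3\big(\|\psi_1\|_\mu^2-b\big).$$

*Proof.* Define

$$\Psi_t=\sum_{l\in\mathcal B_t}\psi_l,\qquad A_t=\sum_{j=1}^{r-1}(r-2j)\Psi_{t+j}.$$

Then $\mathbf P_t\Psi_t=0$. Comparing the coefficients of each block shows that

$$2H=r\Psi_t+r\Psi_{t+1}+A_{t+1}-A_t .$$

Round $t$ changes only the block $\mathcal B_t$, so $\zeta_t:=\mathbf P_tA_t(\omega^t)=\mathbf P_tA_t(\omega^{t-1})$. Evaluate the identity at $\omega^t$ and sum over $t$. The terms $\zeta_t$ telescope, giving

$$2\sum_{t=1}^TH(\omega^t)=\Big[-\zeta_1+\sum_{t=1}^T(r\Psi_t-\mathbf Q_tA_t)(\omega^t)\Big]+\Big[\zeta_{T+1}+\sum_{t=1}^T(r\Psi_{t+1}+\mathbf Q_{t+1}A_{t+1})(\omega^t)\Big].$$

In the first bracket, $\zeta_1$ is a function of $\omega^0$ and the $t$-th summand is annihilated by $\mathbf P_t$. In the second, $\zeta_{T+1}$ is a function of $\omega^{T+1}$ and the $t$-th summand is annihilated by $\mathbf P_{t+1}$. By (8), the terms within each bracket are orthogonal.

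By exchangeability, $\langle\Psi_t,\Psi_{t+j}\rangle_\mu$ is the same for all $1\le j\le r-1$. The coefficients $r-2j$ sum to zero, so $\langle\Psi_t,\mathbf Q_tA_t\rangle_\mu=\langle\Psi_t,A_t\rangle_\mu=0$. Each bracket, and hence their average, has second moment at most

$$T\big(r^2\|\Psi_0\|_\mu^2+\|\mathbf Q_0A_0\|_\mu^2\big)+\|A_0\|_\mu^2 .\tag{9}$$

We evaluate the three norms. First, $r^2\|\Psi_0\|_\mu^2=rn(\|\psi_1\|_\mu^2+(B-1)b)$. If $r\le2$, then $A_0=0$ and we are done.

Otherwise write $A_0=\sum_{l\notin\mathcal B_0}c_l\psi_l$, where $\sum_lc_l=0$ and $\sum_lc_l^2=n(r-1)(r-2)/3$. If vectors $y_l$ in a Hilbert space have a common squared norm $\alpha$ and a common pairwise inner product $\alpha'$, then

$$\Big\|\sum_lc_ly_l\Big\|^2=(\alpha-\alpha')\sum_lc_l^2\le2\alpha\sum_lc_l^2 .\tag{10}$$

With $y_l=\psi_l$, this gives $\|A_0\|_\mu^2\le\frac{r^2n}3(\|\psi_1\|_\mu^2-b)$.

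Finally, $A_0$ is symmetric in the slots of $\mathcal B_0$. Apply Lemma 2, and then apply (10) with $y_l=Q_k\psi_l$ for each $k\in\mathcal B_0$:

$$\|\mathbf Q_0A_0\|_\mu^2\le\sum_{k\in\mathcal B_0}\|Q_kA_0\|_\mu^2\le\tfrac23Bn(r-1)(r-2)\|Q_2\psi_1\|_\mu^2\le rn(n-B)\|Q_2\psi_1\|_\mu^2 .$$

Substituting into (9) completes the proof. ∎

**Lemma 4.** *For window functions $h$ and $H$ with $\mathbb EH=0$, we have $\langle h,H\rangle_\mu\le\varsigma(H)\,\|\mathbf Q_0h\|_\mu$.*

*Proof.* Let $U=h(\omega^0)+\sum_{j=1}^T\mathbf Q_jh(\omega^j)$. By (8) and exchangeability, $\mathbb E\|U\|^2=\|h\|_\mu^2+T\|\mathbf Q_0h\|_\mu^2$. For $1\le t\le T$, the terms with $j>t$ are orthogonal to $H(\omega^t)$, and the others telescope:

$$\mathbb E\langle U,H(\omega^t)\rangle=\Big\langle h,\ \mathbf P_1\cdots\mathbf P_tH+\sum_{j=1}^t(I-\mathbf P_j)\mathbf P_{j+1}\cdots\mathbf P_tH\Big\rangle_\mu=\langle h,H\rangle_\mu .$$

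Sum over $t$, apply the Cauchy–Schwarz inequality, divide by $T$ and let $T\to\infty$. ∎

**Lemma 5.** *Let $u_i=n\pi_i$, and let $W'$ be an independent copy of $W$. Then*

$$\operatorname{Var}g(W)\le2\sum_iu_i(1-u_i)\|g_i\|^2 .$$

*If $\max_i\|g_i\|\le1$, then also $\mathbb E\|g(W)-\mathbb Eg(W)\|^4\le48\,\mathbb E|W\setminus W'|^2$.*

*Proof.* Match $W\setminus W'$ with $W'\setminus W$ uniformly at random. Exchanging the two members of a matched pair between $W$ and $W'$ does not change the probability of the configuration. Given $W\cap W'$ and the unordered pairs, we therefore have

$$g(W)-g(W')=\sum_{\{i,j\}}\pm(g_i-g_j)$$

with independent fair signs. The conditional second moment is $\sum_{\{i,j\}}\|g_i-g_j\|^2\le2\sum_{i\in W\triangle W'}\|g_i\|^2$. Since $\mathbb P(i\in W\triangle W')=2u_i(1-u_i)$ and $\mathbb E\|g(W)-g(W')\|^2=2\operatorname{Var}g(W)$, the first claim follows.

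The conditional fourth moment is at most three times the square of the conditional second moment, hence at most $3(4|W\setminus W'|)^2$. Jensen's inequality gives the second claim. ∎

### C.2 Proof of Theorem 1

Let $H$ be a window function with mean zero. Lemma 2 provides a splitting $\psi_l=Q_lh$ with $h$ a window function. Lemma 1 gives $0\le\|Q_2\psi_1\|_\mu^2\le b$. Also, $\|H\|_\mu^2=n(\|\psi_1\|_\mu^2+(n-1)b)$. The two terms in Lemma 3 are therefore at most $Tr\|H\|_\mu^2$ and $r^2\|H\|_\mu^2/3$. This proves (4).

Now center $g$ so that $\sum_i\pi_ig_i=0$, and let $\gamma=\mathbb E\langle g_{\omega_1},g_{\omega_2}\rangle$. By exchangeability,

$$Bs_R^2=\operatorname{Var}_\pi g+(B-1)\gamma,\qquad Bv_R=\frac{\operatorname{Var}g(W)}n=\operatorname{Var}_\pi g+(n-1)\gamma .\tag{11}$$

Lemma 2 gives $\operatorname{Var}g(W)\le\sum_l\|Q_lg_{\omega_l}\|_\mu^2\le n\operatorname{Var}_\pi g$, so $\gamma\le0$. This proves the last two inequalities of (3).

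Put $H=g(W)/n$ and $X_t=\sum_{j=0}^{R}\frac{R-j}n\,g(S_{t-j})$. Then $X_t-X_{t-1}=g(S_t)/B-H(\omega^t)$, so

$$Z_T(g)=\sum_{t=1}^TH(\omega^t)+X_T-X_0,\qquad\sigma_R(g)=\varsigma(H).\tag{12}$$

Since $r\|H\|_\mu^2=v_R$, inequality (4) gives $\sigma_R^2\le v_R$.

Because $\gamma\le0$, we have $\mathbb E\|X_t\|^2\le s_R^2\sum_{j=0}^R(j/r)^2\le rs_R^2/3$. By (4) and (12),

$$\big(\mathbb E\|Z_T\|^2\big)^{1/2}\le\sqrt{(T+r/3)v_R}+2s_R\sqrt{r/3}.$$

Together with $v_R\le s_R^2$, this implies (5).

Finally, $\|\mathbf Q_0H\|_\mu=\|\mathbf Q_0g(S_0)\|_\mu/n\le s_R/r$. Lemma 4 with $h=H$ gives $v_R\le\sigma_Rs_R$, which is the first inequality of (3). ∎

### C.3 Proof of Corollary 1

By (11) and Lemma 5, $Bv_R\le2\sum_i\pi_i(1-u_i)\|g_i\|^2$. Since $\sum_i\pi_iu_i=n\sum_i\pi_i^2\ge\theta$, this and (3) give (6).

By (2) and Newton's inequalities in $N-1$ variables,

$$\frac{1-u_i}{\pi_i}=\frac{n\,e_n(p_{-i})}{p_i\,e_{n-1}(p_{-i})}\le\frac{N-n}{N-1}\cdot\frac{1-p_i}{p_i},$$

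with equality when the entries of $p_{-i}$ are equal. This gives (7).

For the last claim, take $B=1$, $a_1=1$ and $a_i=-1/(N-1)$ for $i>1$. Let $p_1\to0$ with the other availabilities equal. Then $v_R=(g_1-g_2)^2\pi_1(1-u_1)$ and $s_R^2=(g_1-g_2)^2\pi_1(1-\pi_1)$, and both are asymptotic to $1/(N^2\pi_1)$. By (3), so is $\sigma_R^2$. Since $p_1/\pi_1\to(N-n)/(N-1)$, the ratio of the left side of (7) to the right side tends to $1/2$. ∎

### C.4 Proof of Proposition 3

Take $a=(1,1,2,-4)$ and $p\propto(1,1,2,1/\varepsilon)$, and let $\varepsilon\to0$. In the limit, client 4 belongs to every window.

For $R=1$, formula (2) gives $u\to(\frac14,\frac14,\frac12,1)$ and $g\to(2,2,2,-2)$. Thus $g(W)$ is constant in the limit, and $\sigma_1^2\le v_1\to0$.

For $R=2$, it gives $u\to(\frac35,\frac35,\frac45,1)$ and $g\to(\frac54,\frac54,\frac{15}8,-3)$. Now $g(W)$ depends on whether client 3 is in the window. Hence $v_2$ has a positive limit while $s_2$ stays bounded. By (3), $\sigma_2^2$ stays bounded away from zero. ∎

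## D Proofs of Theorems 2 and 3

### D.1 Proof of Theorem 2

We construct an explicit splitting that captures $g(W)$ up to a remainder of bounded variance. Theorem 1 then controls the remainder.

Replacing $g_i$ by $(g_i-c)/(2G)$, we may assume that $c=0$ and $\|g_i\|\le1$. Put

$$D=\sum_iq_i(1-q_i)\le n,\qquad\epsilon_i=\mathbf 1\{i\in W\}-q_i,\qquad\epsilon[z]=\sum_i\epsilon_iz_i .$$

Since $|W|=\sum_iq_i$,

$$\Lambda:=\sum_{j\notin W}q_j=\sum_{i\in W}(1-q_i)=\tfrac12\sum_i|\epsilon_i|=D-\epsilon[q]>0 .$$

**Step 1: an explicit splitting.** For any $z$, let

$$\psi_l^z=\frac{1-q_{\omega_l}}D\sum_{j\notin W}q_j(z_{\omega_l}-z_j).$$

Given the other slots, $\omega_l$ is drawn proportionally to $p$ from the set $\mathcal A$ of unused clients. Because $p_i(1-q_i)=q_i/\rho$, the conditional mean $P_l\psi_l^z$ is proportional to $\sum_{i,j\in\mathcal A}q_iq_j(z_i-z_j)=0$. The first two expressions for $\Lambda$ give

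$$\sum_l\psi_l^z=\frac\Lambda D\Big(\sum_{i\in W}(1-q_i)z_i-\sum_{j\notin W}q_jz_j\Big)=\frac\Lambda D\,\epsilon[z].\tag{13}$$

**Step 2: moments.** Taking expectations in (13) gives $\mathbb E(\Lambda\,\epsilon[z])=0$. For $z=q$ this reads $\mathbb E\Lambda^2=D\,\mathbb E\Lambda$. Hence $\mathbb E\Lambda\le D$ and $\mathbb E\Lambda^2\le D^2$.

Let $\max_i\|z_i\|\le1$. We have $\sum_iu_i(1-u_i)\le\sum_i\mathbb E\epsilon_i^2\le2\mathbb E\Lambda$. By Lemma 5, both $\operatorname{Var}\epsilon[z]$ and $\operatorname{Var}\Lambda$ are at most $4\mathbb E\Lambda$. It follows that

$$\mathbb E\Lambda\cdot\|\mathbb E\epsilon[z]\|=\|\operatorname{Cov}(\Lambda,\epsilon[z])\|\le4\mathbb E\Lambda .$$

Since also $\|\epsilon[z]\|\le2\Lambda$, we get $\|\mathbb E\epsilon[z]\|\le\min\{4,2D\}\le\sqrt{8D}$.

For an independent copy $W'$, the triangle inequality gives $|W\setminus W'|\le\Lambda+\Lambda'$. By Lemma 5, the centered fourth moment of $\epsilon[z]$ is at most $192D^2$. As $192^{1/4}+\sqrt8<7$, we have shown that

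$$\|\mathbb E\epsilon[z]\|\le4,\qquad\operatorname{Var}\epsilon[z]\le4D,\qquad\big(\mathbb E\|\epsilon[z]\|^4\big)^{1/4}\le7\sqrt D .\tag{14}$$

**Step 3: the remainder.** Write $\psi_l=\psi_l^g$. By (13), $\epsilon[g]=H_1+H_2$, where

$$H_1=\sum_l\psi_l,\qquad H_2=\frac{\epsilon[q]\,\epsilon[g]}D .$$

By (14), $\|H_2\|_\mu\le49$ and $\|H_1\|_\mu\le7\sqrt D+49\le56\sqrt n$. By (4), $\varsigma(H_2)\le49\sqrt r$. By (12), $\sqrt B\sigma_R=\varsigma(\epsilon[g])/\sqrt{rn}$. Therefore

$$\Big|\sqrt B\,\sigma_R-\frac{\varsigma(H_1)}{\sqrt{rn}}\Big|\le\frac{49}{\sqrt n}.\tag{15}$$

**Step 4: estimates for the splitting.** Let $\beta_i=(1-q_i)g_i$ and $\bar\beta=\|\beta_{\omega_1}\|_\mu$. Then $\bar\beta^2-V_R=\frac1n\mathbb E\sum_i\epsilon_i\|\beta_i\|^2$, so (14) gives

$$|\bar\beta-\sqrt{V_R}|\le2/\sqrt n .\tag{16}$$

Since $c=0$, we have $\sum_{j\notin W}q_jg_j=-\epsilon[qg]$, where $qg=(q_ig_i)_i$. Hence

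$$\psi_1-\beta_{\omega_1}=\frac{1-q_{\omega_1}}D\big(\epsilon[qg]-\epsilon[q]\,g_{\omega_1}\big).$$

Let $\delta=\max_i(1-q_i)\le1$. Given $W$, the client $\omega_1$ is uniform on $W$, so $\mathbb E[(1-q_{\omega_1})^2\mid W]\le\delta\Lambda/n$. By the Cauchy–Schwarz inequality and (14),

$$\|\psi_1-\beta_{\omega_1}\|_\mu^2\le\frac1{nD^2}\,\mathbb E\Big[\Lambda\big(\|\epsilon[qg]\|+|\epsilon[q]|\big)^2\Big]\le\frac{196}n .\tag{17}$$

The function $\psi_1+\frac{1-q_{\omega_1}}Dq_{\omega_2}(g_{\omega_1}-g_{\omega_2})$ does not depend on slot 2, so $Q_2$ annihilates it. Consequently,

$$n\|Q_2\psi_1\|_\mu^2\le\frac{4n}{D^2}\,\mathbb E(1-q_{\omega_1})^2\le\frac{4\delta}D .\tag{18}$$

**Step 5: two-sided bounds.** With $b=\langle\psi_1,\psi_2\rangle_\mu$, we have $n(n-1)b\le\|H_1\|_\mu^2$. Since $r(B-1)\le n-1$, it follows that $(B-1)b\le56^2/r$. Lemma 3, (17) and (18) now give

$$\frac{\varsigma(H_1)}{\sqrt{rn}}\le\bar\beta+\frac{14}{\sqrt n}+\frac{56}{\sqrt r}+2\sqrt{\frac\delta D}.$$

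For the lower bound, take $h=\beta(W)$ in Lemma 4. The difference $h-\beta_{\omega_l}$ does not depend on slot $l$, so it is orthogonal to $\psi_l$. By (17),

$$\langle h,H_1\rangle_\mu=n\langle\beta_{\omega_1},\psi_1\rangle_\mu\ge n\bar\beta\big(\bar\beta-14/\sqrt n\big).$$

By (3), $\|\mathbf Q_0h\|_\mu^2\le\operatorname{Var}\beta(S_0)\le B\bar\beta^2$. Thus $\varsigma(H_1)/\sqrt{rn}\ge\bar\beta-14/\sqrt n$, which also holds trivially if $\bar\beta=0$.

Combining the two bounds with (15), (16) and $n\ge r$, we obtain

$$\big|\sqrt B\,\sigma_R-\sqrt{V_R}\big|\le\frac{121}{\sqrt r}+2\sqrt{\frac\delta D}.\tag{19}$$

By (3), (11) and (14), $B\sigma_R^2\le4D/n$. Also $V_R\le D/n$. Multiplying (19) by $\sqrt B\sigma_R+\sqrt{V_R}\le3\sqrt{D/n}$ gives $|B\sigma_R^2-V_R|\le369/\sqrt r$. After undoing the normalization, this is the first claim.

Finally, $1-q_i=1/(1+\rho p_i)\ge\delta/\kappa$ for all $i$, so $D\ge n\delta/\kappa$. The second claim follows from (19). ∎

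### D.2 Proof of Theorem 3

Take $G=1$. By Theorem 2, it suffices to show that $\sup_{p,g}V_R(g)=\Gamma(\theta)$.

Let $\vartheta=\min\{\theta,1/2\}$, and put $\alpha_1=(1-\vartheta)^2(1-2\vartheta)$ and $\alpha_0=2\vartheta^2(1-\vartheta)$. Expanding both sides verifies that

$$q(1-q)^2+(q-\vartheta)^2(2-2\vartheta-q)=\alpha_1q+\alpha_0(1-q).\tag{20}$$

For each $i$, completing the square in $c$ gives

$$\begin{aligned}(1-q_i)\|g_i-c\|^2+2(1-\vartheta)\langle c,g_i-c\rangle&=(1-q_i)\|g_i\|^2+2(q_i-\vartheta)\langle c,g_i\rangle-(1-2\vartheta+q_i)\|c\|^2\\&\le1-q_i+\frac{(q_i-\vartheta)^2}{1-2\vartheta+q_i}.\end{aligned}$$

Multiply by $q_i(1-q_i)$ and sum over $i$. The inner products on the left cancel by the definition of $c$. On the right, use $q_i\le1-2\vartheta+q_i$, then $1-q_i\le2-2\vartheta-q_i$, and then (20). The result is

$$nV_R\le\alpha_1n+\alpha_0(N-n)=n\,\Gamma(\theta).$$

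If $\theta\le1/2$, equality holds for equal availabilities and unit vectors $g_i$ that sum to zero.

If $\theta>1/2$, take $2(N-n)$ clients with equal availabilities, half with $g_i=1$ and half with $g_i=-1$. Give the other $2n-N$ clients $g_i=0$ and availabilities larger by a factor tending to infinity. Then $c=0$, and $q_i$ tends to $1/2$ in the first group and to $1$ in the second. Hence $V_R\to2(N-n)/(8n)=\Gamma(\theta)$. ∎

## E Convergence analysis of FedAvg

### E.1 Proof of Theorem 4

In this proof, $C$ and $c$ denote positive constants that may depend on everything except $T$ and $t$. Put $w_i=1$ for vanilla FedAvg and $w_i=1/(N\pi_i)$ for debiased FedAvg. Write $\eta=\eta_t$ and $\ell=\log T$. We take $T$ large, so that in particular $\ell\ge\max\{1,\max_iw_i\}$ and $\eta\ell L\le1$.

Let $\mathcal G_t$ be the matrix with columns $w_i\nabla f_i(x_t)$, so that $\mathcal G_t\pi=\nabla\Phi(x_t)$. Put

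$$m_t=1+\|\nabla\Phi(x_t)\|,\qquad\delta_t=\max_{i\in S_t}|\nu_t^i-w_i|,\qquad\mathcal S=\sum_{t=1}^T\mathbb E\|\nabla\Phi(x_t)\|^2 .$$

Split each column of $\mathcal G_t$ as $w_i(\nabla f_i-\nabla F)+w_i\nabla F$. Corollary 1 and Theorem 3 apply to the first part. The second part is constant in $i$ for vanilla FedAvg and equals $w_i\nabla\Phi$ for debiased FedAvg. In both cases,

$$\sigma_R(\mathcal G_t)\le\bar\sigma+C\|\nabla\Phi(x_t)\| .\tag{21}$$

**Local steps.** Assumption 1 gives $\|\nabla f_i(x_t)\|\le Cm_t$. A local step multiplies the norm of the local gradient by at most $1+1/K$. All local iterates, and $x_{t+1}$, therefore lie within $C\eta\ell m_t$ of $x_t$. It follows that $m_{t+1}\le(1+C\eta\ell)m_t$ and

$$x_{t+1}=x_t-\eta\big(\mathcal G_t\mathbf 1_{S_t}/B+\mathsf e_t\big),\qquad\|\mathsf e_t\|\le C(\eta\ell^2+\delta_t)m_t .$$

**Poisson equations.** Let $\mathcal F_t$ be the history up to round $t$. The chain $Y_t$ is finite and irreducible, so its Poisson equation has a solution for every function with stationary mean zero. This gives bounded martingale differences $\xi_t\in\mathbb R^N$ and bounded functions $U_t$ and $U'_t$ of $Y_{t-1}$ such that

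$$\mathbf 1_{S_t}/B-\pi=\xi_t+U_t-U_{t+1},\qquad\mathbb E[\xi_t\xi_t^\top\mid\mathcal F_{t-1}]=\Sigma+\mathbb E[U_t'-U_{t+1}'\mid\mathcal F_{t-1}].$$

Here $\Sigma$ is the stationary mean of $\xi_t\xi_t^\top$, so $\sigma_R^2(g)=\operatorname{tr}(g\Sigma g^\top)$.

The matrix $\mathcal G_t$ is $\mathcal F_{t-1}$-measurable, and $\|\mathcal G_{t+1}-\mathcal G_t\|\le C\eta\ell m_t$. Fix $\varepsilon=1/20$. Summation by parts and (21) give

$$\begin{aligned}\sum_{t=1}^T\mathbb E\|\mathcal G_t\xi_t\|^2&\le\sum_{t=1}^T\mathbb E\sigma_R^2(\mathcal G_t)+C\Big(m_1^2+\mathbb Em_T^2+\eta\ell\sum_{t=1}^T\mathbb Em_t^2\Big)\\&\le(1+\varepsilon)T\bar\sigma^2+C(\mathcal S+\ell\sqrt T).\end{aligned}\tag{22}$$

**Estimated weights.** For vanilla FedAvg, $\delta_t=0$. For debiased FedAvg, let $\hat\delta_t=\max_i|t_i/(tB)-\pi_i|$. The first Poisson equation and Azuma's inequality give $\mathbb P(\hat\delta_t>y)\le Ce^{-cty^2}$, and hence $\mathbb E\hat\delta_t^2\le C/t$.

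Fix $0<y\le\min_i\pi_i/2$. On the event $\hat\delta_t\le y$ we have $\delta_t\le C\hat\delta_t$, so $\delta_t^2m_t^2\le C\hat\delta_t^2+Cy^2\|\nabla\Phi(x_t)\|^2$. On the complement we use the deterministic bounds $\delta_t\le\ell$ and $m_t\le m_1e^{C\eta\ell t}$. For large $T$, the complement then contributes at most $C\ell^2e^{-cty^2/2}$ to $\mathbb E\delta_t^2m_t^2$. Since $\eta^2T$ is constant, for large $T$ we get

$$\mathcal R:=\sum_{t=1}^T\mathbb E(\eta\ell^2+\delta_t)^2m_t^2\le Cy^2\mathcal S+C_y\ell^4,\tag{23}$$

where only $C_y$ depends on $y$.

**Descent.** The point $z_t=x_t-\eta\mathcal G_tU_t$ is $\mathcal F_{t-1}$-measurable and lies within $C\eta m_t$ of $x_t$. It satisfies

$$z_{t+1}=z_t-\eta\big(\nabla\Phi(x_t)+\mathcal G_t\xi_t+\mathsf e_t'\big),\qquad\mathsf e_t'=\mathsf e_t+(\mathcal G_{t+1}-\mathcal G_t)U_{t+1},$$

and $\mathsf e'_t$ obeys the same bound as $\mathsf e_t$. Since $\Phi$ is $L$-smooth and $\xi_t$ is a martingale difference,

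$$\mathbb E\Phi(z_{t+1})\le\mathbb E\Phi(z_t)-\eta\,\mathbb E\langle\nabla\Phi(z_t),\nabla\Phi(x_t)+\mathsf e_t'\rangle+\frac{L\eta^2}2\mathbb E\|\nabla\Phi(x_t)+\mathcal G_t\xi_t+\mathsf e_t'\|^2 .$$

Sum over $t$, use $\Phi(z_1)-\inf\Phi\le\Delta+C\eta$, and apply Young's inequality:

$$(1-\varepsilon)\mathcal S\le\frac\Delta\eta+(1+\varepsilon)\frac{L\eta}2\sum_{t=1}^T\mathbb E\|\mathcal G_t\xi_t\|^2+C(1+\eta\mathcal S+\mathcal R).$$

Insert (22) and (23). Choosing first $y$ small and then $T$ large, we obtain

$$(1-2\varepsilon)\mathcal S\le(1+\varepsilon)^2\Big(\frac\Delta\eta+\frac{L\eta T\bar\sigma^2}2\Big)+C\ell^4=(1+\varepsilon)^2\bar\sigma\sqrt{2L\Delta T}+C\ell^4 .$$

Since $\sqrt2(1+\varepsilon)^2/(1-2\varepsilon)<2$, dividing by $T$ proves the theorem. ∎

### E.2 Proof of Theorem 5

Let $g_i=\nabla f_i(x_\pi)$, so that $\sum_i\pi_ig_i=0$ and $\|g_i\|\le2G$. Write $Z_t=Z_t(g)$, with $Z_0=0$. Applying (3), (5) and (6) to the shifted vectors $g_i-\nabla F(x_\pi)$ gives

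$$\bar Z:=G+\max_{t\le T}\big(\mathbb E\|Z_t\|^2\big)^{1/2}\le G\Big(1+\sqrt{2(1-\theta)T/B}+\sqrt{3r/B}\Big).\tag{24}$$

Let $\mathcal T_t$ be the map that sends $x_t$ to $x_{t+1}$. Since $\eta_t\le1/L$, each local step is $(1-\lambda\eta_t/K)$-Lipschitz. Hence $\mathcal T_t$ is $e^{-\lambda\eta_t}$-Lipschitz and $I-\mathcal T_t$ is $\eta_tL$-Lipschitz. Local steps started at $x_\pi$ have length at most $2G\eta_t/K$, so

$$\|\mathcal T_t(x_\pi)-x_\pi+\eta_tg(S_t)/B\|\le\eta_t^2LG .$$

We compare $x_t$ with $\bar x_t=x_\pi-\eta_tZ_{t-1}$. The preceding bounds give

$$\|\mathcal T_t(\bar x_t)-\bar x_{t+1}\|\le\eta_t^2L\big(G+\|Z_{t-1}\|\big)+(\eta_t-\eta_{t+1})\|Z_t\| .$$

Put $t_0=2L/\lambda\ge2$ and $b_t=(\mathbb E\|x_t-\bar x_t\|^2)^{1/2}$. We have $\eta_t-\eta_{t+1}\le L\eta_t^2$ and $e^{-\lambda\eta_t}\le\big(\frac{t+t_0}{t+1+t_0}\big)^2$. Thus $b_{t+1}\le e^{-\lambda\eta_t}b_t+2L\eta_t^2\bar Z$, and

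$$(t+1+t_0)^2\,b_{t+1}\le(t+t_0)^2\,b_t+\frac{15L}{\lambda^2}\bar Z .$$

Summing over $t\le T$ and using $1+t_0\le3L/\lambda$ yields

$$b_{T+1}\le\frac{9L^2\|x_1-x_\pi\|}{\lambda^2T^2}+\frac{15L\bar Z}{\lambda^2T}.$$

Adding $(\mathbb E\|\bar x_{T+1}-x_\pi\|^2)^{1/2}\le2\bar Z/(\lambda T)$ and using (24) proves the first claim.

For the second claim, $\nabla F_\pi(x_\pi)=0$ implies

$$\nabla F(x_\pi)=\sum_i\Big(\frac1N-\pi_i\Big)\big(\nabla f_i(x_\pi)-\nabla F(x_\pi)\big).$$

By Proposition 1, this vector has norm at most $2(1-\theta)G$. Strong convexity of $F$ gives $\|x_\pi-x^*\|\le2(1-\theta)G/\lambda$. ∎
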